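# The Bit Cost of Resource-Aware Distributed Submodular Maximization: A Lower Bound Linear in the Action Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, how many bits a team of agents must broadcast to obtain a guarantee of the kind given by the Resource-Aware distributed Greedy (RAG) algorithm of Xu and Tzoumas. For monotone, 2nd-order submodular objectives, RAG attains $\alpha(\mathrm{OPT}-\sum_i\mathrm{coin}_i)$ with $\alpha=1/2$, and each of its $n$ agents broadcasts the $\ell$-bit description of one action. We prove that in the worst case, for large $n$ and $\ell$, this traffic can be reduced by at most a constant factor. More generally, let $\Lambda=\min\{\log n,\log^2(2/\alpha)\}$. If $34/\sqrt n\le\alpha\le1/2$ and $\ell$ exceeds a constant multiple of $\Lambda^2$, then $\Omega(\alpha n\ell/\Lambda)$ bits are necessary and $\lceil2\alpha n\rceil\ell$ bits suffice. For $\alpha\le1/(2\sqrt n+3)$, no communication is needed. All guarantees are in expectation. The lower bound allows a complete network, a publicly known objective, shared randomness, and unlimited rounds and computation. It holds for every fixed order of submodularity. In contrast, for covering functions on a shared map and a complete network, known sampling ideas remove the dependence on $\ell$.

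## I. Introduction

Robots that coordinate must tell one another what they intend to do, and such descriptions can be long:

- *Image covering:* an action may be specified by the image it captures.
- *Mapping:* an action may come with a local map.
- *Target tracking:* an action may consist of a trajectory and a sensor model.

On a slow radio link, one such message can take seconds to send [2].

Xu and Tzoumas [1] made message length part of their definition of resource-aware optimization. Their algorithm, RAG, sends only marginal gains and one action per agent, and they describe this as near-minimal. They give no lower bound on message length, and there is good reason to doubt one. An agent only needs to estimate how much its own few candidates overlap with what others have chosen. Overlaps can often be estimated from short random sketches.

We ask whether sketches, or any interactive protocol, can replace the transmission of actions. For the function class of [1], they cannot. Table I summarizes the results.

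| Objective | Coefficient $\alpha$ | Total bits |
|---|---|---|
| 2nd-order submodular, or any fixed higher order | $\alpha\le 1/(2\sqrt n+3)$ | $0$ |
| same | $34/\sqrt n\le\alpha\le1/2$ | $\Omega(\alpha n\ell/\Lambda)$ and $O(\alpha n\ell)$ |
| same | fixed in $(0,1/2]$, $n$ large | $\Theta(n\ell)$ |
| Covering on a shared map | fixed in $(0,1/2)$ | $O(n\log^3n+n\log\log W)$ |

**Table I. Bits vs. coefficient** on the complete network, with at most $n$ actions per agent. The lower bounds assume $\ell\ge C\Lambda^2$. In the last row, nonzero values of single actions lie in $[1,W]$.

**Related Work.** RAG's analysis builds on [3], [4] and is extended in [2]. The impossibility results in this literature restrict which decisions an agent sees [5], [6], how many whole elements it may pass on [7], or on which sets it may evaluate the objective [8]. They do not address arbitrary encodings of actions.

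Communication lower bounds for submodular maximization and matching are known for one-way protocols [9], few-round protocols [10], and simultaneous protocols [11]. To our knowledge, no earlier bound for ratios up to $1/2$ allows unlimited interaction and shared randomness, yet grows with $\ell$ while the number of available actions stays fixed. For covering functions, sampling the covered elements is known to give small sketches [12], [13].

**Contributions.**

**1. An objective that looks locally like covering** (Section III). We construct a function that is submodular up to any prescribed order and whose overlaps follow an expander graph. The construction adapts the local random partitions of high-girth graphs used by Charikar, Makarychev, and Makarychev [14]. We add a cutoff that turns them into one set function satisfying the required inequalities exactly, on all sets.

**2. A lower bound for all algorithms** (Section IV). We hide each agent's useful action among redundant ones, as in the matching instances of [11]. A hierarchy of redundant actions then makes the achievable value grow only linearly with communication. The analysis uses the dense-source decomposition of [15], [16]. Communication problems that are easy on small submatrices but hard globally also appear in [17].

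**3. Upper bounds** (Sections V and VI). Simple variants of known algorithms show that the lower bound is nearly tight, and that it fails for covering on a shared map.

## II. Distributed Submodular Maximization: A Communication Perspective

Our notation is as follows.

- $\mathcal N=\{1,\dots,n\}$ is the set of agents, $n\ge2$. Logarithms are base 2.
- $\mathcal U=\mathcal N\times\{0,1\}^\ell$ is the set of all possible actions. Thus $\ell$ is the quantity $\mathrm{length}_s$ of [1].
- $f(B\mid A)=f(A\cup B)-f(A)$, and $\nabla_sf(A)=f(A)-f(A\cup\{s\})$.

**Agents.** Agent $i$ privately holds a nonempty set $V_i\subseteq\{i\}\times\{0,1\}^\ell$ and must select one action $s_i\in V_i$. We write $S=\{s_1,\dots,s_n\}$, and $\mathrm{OPT}$ for the largest possible $f(S)$.

**Objective Function.** The function $f:2^{\mathcal U}\to\mathbb R$ is known to every agent.

**Definition 1 (Submodularity up to Order $r$; cf. [18]).** A function $f$ is *submodular up to order $r$* if $f(\emptyset)=0$ and
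$$\nabla_{s_1}\cdots\nabla_{s_k}f(A)\le0$$
for all $1\le k\le r+1$, all $A$, and all distinct $s_1,\dots,s_k\notin A$.

The cases $k=1$ and $k=2$ are monotonicity and submodularity. Adding $k=3$ and telescoping gives
$$f(s\mid C)-f(s\mid A\cup C)\ \ge\ f(s\mid B\cup C)-f(s\mid A\cup B\cup C).\tag{1}$$
So $r=2$ is exactly the class studied in [1].

**Guarantee.** Given a communication network, let $\mathcal N_i^c$ be the agents other than $i$ and its in-neighbors. Following [1],
$$\mathrm{coin}_i=\max\big[f(s_i)-f(s_i\mid\{s_j\}_{j\in\mathcal N_i^c})\big],$$
where the maximum is over all choices of available actions. On the complete network, every $\mathrm{coin}_i$ is zero. An algorithm has *coefficient $\alpha$* if, for all action sets,
$$\mathbb E f(S)\ \ge\ \alpha\Big(\mathrm{OPT}-\sum_{i\in\mathcal N}\mathrm{coin}_i\Big).\tag{2}$$
RAG has coefficient $1/2$ [1, Theorem 1].

**Communication.** For the lower bound we use the standard blackboard model. The bits written so far determine whether the protocol stops and, if not, who writes next. Each written bit, and each final selection, depends on the agent's own action set and on the board. A randomized algorithm is a distribution over such protocols.

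**Problem 1 (Bit Cost).** How many bits must an algorithm with coefficient $\alpha$ write in its longest execution?

**Remark 1 (Synchronous Algorithms).** Suppose an algorithm runs for $\tau$ rounds and broadcasts $b$ bits in total. It can be simulated on the board with $2b+n\tau$ bits: precede every bit by a 1, and end every message, even an empty one, with a 0. Hence signaling through silence changes our bounds only by a factor of two and a term $n\tau$.

## III. An Objective That Looks Locally Like Covering

Actions will be vertices on one side of a bipartite graph $\Gamma$. We call that side $X$ (*points*) and the other side $Y$ (*hubs*). Points next to a common hub will be redundant, while distant points will be nearly additive.

For a function $\rho$ on $Y$, let $(T\rho)(x)$ be its average over the neighbors of $x$. Norms of functions are taken with respect to the uniform probability measure.

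**Lemma 1 (The Graph).** *For every integer $a\ge1$ and even $R\ge8$, there is a $D$-regular bipartite graph $\Gamma$ with $|X|=|Y|=N$ such that:*

1. *$D\ge2^{12a}$ and $D^{R+1}\le N\le2^{70aR}$;*
2. *the girth of $\Gamma$ exceeds $2R$;*
3. *$\|T\rho\|_2\le2^{-6a}\|\rho\|_2$ whenever $\rho$ has mean zero.*

*Proof.* For $x\ge7$, there is a prime congruent to 1 modulo 4 between $x$ and $2x$ [19]. Choose such primes $p\in[2^{12a+2},2^{12a+3}]$ and $q\in[p^{R+1},2p^{R+1}]$.

Lubotzky, Phillips, and Sarnak [20] construct a connected $(p+1)$-regular graph of girth at least $2\log_pq$, whose eigenvalues other than $\pm(p+1)$ have absolute value at most $2\sqrt p$. It is either bipartite with $q(q^2-1)$ vertices or non-bipartite with half as many. In the second case, take its bipartite double cover.

In both cases $D=p+1$ and $N=q(q^2-1)/2$. The first claim follows from $D\le p^2$ and $q^2\le N\le q^3$. The second follows from $q\ge p^{R+1}$, and the third from $2\sqrt p/(p+1)\le2^{-6a}$. ∎

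**Lemma 2 (The Function).** *Fix $r\ge2$. For each integer $g\ge2$ there is an even $R\ge8$, with $R=O_r(\log g)$, for which the following holds. Let $\Gamma$ have girth greater than $2R$, and assign a point of $X$ to each element of a finite set $\mathcal W$. Then there is a function $\varphi$ on $2^{\mathcal W}$, submodular up to order $r$, such that for $|A|\le g$:*

1. *if $t$ hubs together are adjacent to all points of $A$, then $\varphi(A)\le t+1$;*
2. *if the points of distinct elements of $A$ are at distance greater than $R$, then $\varphi(A)\ge|A|/4$.*

*Proof.* Put $d=r+1$ and $M=2dg^2$. Let $R\ge8$ be the least even integer with
$$\eta:=(M+d)^4(R+1)^2\,2^{-R/2}\le(2M)^{-d}.\tag{3}$$

*Construction.* Declare each point *open* independently with probability $1/2$. All hubs are open, and a path is open if all its vertices are. Given $A$, link two open points of $A$ if an open path of length at most $R$ joins them in $\Gamma$. Let $c(A)$ be the number of components of the resulting graph on the open points of $A$. Set
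$$u(A)=\mathbb E\big[(1-1/g)^{c(A)}\big].$$

For $0\le k\le d$, define
$$\psi_k(j)=\binom{M-1-j+d-k}{d-k}\quad(0\le j<M),\qquad \psi_k(j)=0\quad(j\ge M).$$
Pascal's rule gives $\psi_k(j)-\psi_k(j+1)=\psi_{k+1}(j)$ for $k<d$. Also, $\psi_k(j)\ge1$ for $j<M$, and $\psi_0(0)\le M^d$. Finally, let
$$H(A)=(1+u(A))\,\psi_0(|A|),\qquad \varphi(A)=g\Big(2-\frac{H(A)}{\psi_0(0)}\Big).$$
Then $\varphi(\emptyset)=0$.

*Local approximation.* Fix $U\subseteq\mathcal W$ with $|U|\le M+d$. Let $\Gamma_U$ consist of the points of $U$ and all paths of length at most $R$ between them. By the girth assumption, a path of length at most $R$ is determined by its endpoints. Hence $\Gamma_U$ has at most $(M+d)^2(R+1)$ vertices, and at most $(M+d)^4(R+1)^2$ paths of length exactly $R$.

Each such path contains at least $R/2$ points. So with probability at least $1-\eta$, none is open. In that event, two open points of $U$ are linked exactly when they lie in the same open component of $\Gamma_U$. Thus, for every $A\subseteq U$, $c(A)$ counts the open components of $\Gamma_U$ that contain a point of $A$.

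Mark each open component of $\Gamma_U$ independently with probability $1/g$. Let $Z$ be the set of elements of $U$ whose points lie in marked components. We have shown that
$$\big|u(A)-\Pr[A\cap Z=\emptyset]\big|\le\eta\qquad\text{for all }A\subseteq U.\tag{4}$$

*Submodularity up to order $r$.* Take distinct $s_1,\dots,s_k\notin A$ with $1\le k\le d$, and write $\nabla=\nabla_{s_1}\cdots\nabla_{s_k}$. We must show $\nabla H(A)\ge0$. If $|A|\ge M$, every term vanishes. Otherwise, apply (4) to $U=A\cup\{s_1,\dots,s_k\}$. For $B\subseteq U$,
$$H(B)=\psi_0(|B|)+\mathbb E\big[\mathbf 1\{B\cap Z=\emptyset\}\,\psi_0(|B|)\big]+e(B),\qquad |e(B)|\le\eta M^d.$$
Let $k'$ be the number of $s_j$ outside $Z$. Applying $\nabla$ term by term gives
$$\nabla H(A)\ \ge\ \psi_k(|A|)+\mathbb E\big[\mathbf 1\{A\cap Z=\emptyset\}\,\psi_{k'}(|A|)\big]-2^d\eta M^d.$$
The first term is at least 1, the second is nonnegative, and the subtracted term is at most 1 by (3).

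*Values.* For $|A|\le g$,
$$0\le1-\frac{\psi_0(|A|)}{\psi_0(0)}\le\frac{g\,\psi_1(0)}{\psi_0(0)}=\frac{gd}{M-1+d}\le\frac1{2g}.$$
Therefore $g(1-u(A))\le\varphi(A)\le g(1-u(A))+1$. For integers $0\le c\le g$ we have $c/2\le g(1-(1-1/g)^c)\le c$, so
$$\tfrac12\,\mathbb Ec(A)\le\varphi(A)\le\mathbb Ec(A)+1.$$
In case 1, open points next to the same hub are linked, so $c(A)\le t$. In case 2, no points are linked, so $\mathbb Ec(A)=|A|/2$. ∎

## IV. Communication Requirements of Any Algorithm

**Theorem 1 (Lower Bound).** *For every $r\ge2$ there are constants $c,C>0$ with the following property. Let*
$$\frac{34}{\sqrt n}\le\alpha\le1,\qquad\Lambda=\min\{\log n,\ \log^2(2/\alpha)\},\qquad\ell\ge C\Lambda^2.$$
*There is a function $f$ on $2^{\mathcal U}$, submodular up to order $r$, such that every randomized algorithm with coefficient $\alpha$ on the complete network writes at least*
$$c\,\frac{\alpha\,n\,\ell}{\Lambda}$$
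*bits in some execution. This holds even if (2) is required only when every $|V_i|\le n$.*

We first limit what agents can learn about their actions, and then choose the instances.

### A. What a Short Transcript Reveals

Take $\Gamma$ from Lemma 1 and a team of $g$ agents. Fix a set $L$ of *labels* and nonempty subsets $L_i\subseteq L$. Generate the inputs as follows.

- For each $h\in L$, draw a uniform hub $y_h$, independently.
- For each $i$ and $h\in L_i$, draw a uniform neighbor $x_{i,h}$ of $y_h$, independently.
- Give agent $i$ the set $V_i=\{x_{i,h}:h\in L_i\}$, *without the labels*.

Here we identify an agent's actions with their points. When agent $i$ selects a point, let $h_i$ be its label. If several labels in $L_i$ produced that point, choose $h_i$ uniformly among them.

The next lemma says that $b$ bits expose about $b/a$ labels, and that most agents cannot favor any of the others.

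**Lemma 3 (Exposed Labels).** *Suppose $g,|L|\le2^a$, and let $\Pi$ be the transcript of a deterministic protocol. There is a random set $F\subseteq L$, always of size at most $|\Pi|/a+1$, with the following property. Let $\gamma\in[0,1]$, and let the sets $B_i\subseteq L_i\setminus F$ be determined by $F$ and satisfy $|B_i|\le\gamma|L_i\setminus F|$. Then*
$$\mathbb E\,\big|\{i:h_i\in B_i\}\big|\le\gamma g+\frac{\mathbb E|\Pi|}{a}+3.\tag{5}$$

*Proof.* For a transcript $\pi$, let $\mathcal R_i^\pi$ be the inputs of agent $i$ that are consistent with the bits it writes in $\pi$. Then $\Pi=\pi$ exactly when $V_i\in\mathcal R_i^\pi$ for every $i$. Define
$$q_i^\pi(y)=\Pr[V_i\in\mathcal R_i^\pi\mid y],\qquad \mu_\pi(y)=N^{-|L|}\prod_iq_i^\pi(y).$$
The inputs are independent given $y$. So $\mu_\pi(y)$ is the probability that the hubs are $y$ and the transcript is $\pi$.

*Step 1: define $F$.* For each $\pi$, start with $Y'=Y^L$ and repeat the following while $\mu_\pi(Y')\ge2^{-|\pi|-a}$. Choose an inclusion-maximal $F\subseteq L$ for which some $z\in Y^F$ satisfies
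$$\mu_\pi\big(Y'\cap\{y_F=z\}\big)\ge(2^a/N)^{|F|}\mu_\pi(Y').$$
The empty set qualifies, so such an $F$ exists. Call $P=Y'\cap\{y_F=z\}$ a *cell*, and remove it from $Y'$.

Since $\mu_\pi(P)\le N^{-|F|}$, we obtain $|F|\le|\pi|/a+1$. By maximality,
$$\frac{\mu_\pi(P\cap\{y_I=z'\})}{\mu_\pi(P)}\le(2^a/N)^{|I|}\qquad\text{for all }I\subseteq L\setminus F,\ z'\in Y^I.\tag{6}$$

The random set $F$ is the one attached to the cell of $\Pi$ that contains $y$. If no cell contains $y$, set $F=\emptyset$. By Kraft's inequality, this last event has probability at most $\sum_\pi2^{-|\pi|-a}\le2^{-a}$.

*Step 2: set aside agents that reveal much.* Call agent $i$ *loud* if $q_i^\Pi(y)<2^{-2a}$. Condition on $y$ and on the other agents' inputs. Each transcript $\pi$ that remains possible has conditional probability $q_i^\pi(y)$.

Any two of these transcripts first differ at a bit written by $i$. So the strings that $i$ writes in them form a prefix-free set, and at most $2^a$ of them have length at most $a$. Hence the probability that $i$ is loud and writes at most $a$ bits is at most $2^{-a}$.

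At most $|\Pi|/a$ agents write more than $a$ bits. The expected number of loud agents is therefore at most $\mathbb E|\Pi|/a+g2^{-a}$.

*Step 3: compare with a symmetric measure.* Fix $\pi$, a cell $P$ with its $F$ and $z$, and an agent $i$. Put $E=L_i\setminus F$. Define a measure on $Y^L$ by
$$\nu(y)=\frac{\mu_\pi(y)}{\mu_\pi(P)\,q_i^\pi(y)}\quad\text{if }y\in P\text{ and }q_i^\pi(y)\ge2^{-2a},$$
and $\nu(y)=0$ otherwise. Let $\xi$ be the measure on $X^{L_i}$ obtained from $\nu$ by replacing each $y_h$, $h\in L_i$, with an independent uniform neighbor. Write $\mathrm{set}(x)$ for the set of entries of $x$. Then
$$\Pr\big[(x_{i,h})_{h}=x,\ i\text{ not loud}\ \big|\ \Pi=\pi,\ y\in P\big]=\mathbf 1\{\mathrm{set}(x)\in\mathcal R_i^\pi\}\,\xi(x).\tag{7}$$

Let $\rho$ be the density of the marginal of $\nu$ on $Y^E$, relative to the uniform distribution. Because $y_F=z$ on $P$, the measure $\xi$ is the product of a probability measure on $X^{L_i\cap F}$ and the measure on $X^E$ with density $T^{\otimes E}\rho$.

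Let $\mathsf A_h$ average over coordinate $h$, and expand
$$\rho=\sum_{I\subseteq E}\rho^I,\qquad \rho^I=\prod_{h\in I}(1-\mathsf A_h)\prod_{h\in E\setminus I}\mathsf A_h\,\rho .$$
The function $\rho^I$ is an orthogonal projection of the marginal density of $\nu$ on $Y^I$. By (6) and the definition of $\nu$, that density is at most $2^{2a+a|I|}$. Applying Lemma 1 in each coordinate of $I$ gives $\|T^{\otimes E}\rho^I\|_2\le2^{2a-5a|I|}$. Since $|E|\le2^a$,
$$\|T^{\otimes E}\rho-\rho^\emptyset\|_1\le2^{2a}\big((1+2^{-5a})^{2^a}-1\big)\le2^{1-2a}\le2^{-a}.$$
The function $\rho^\emptyset$ is constant. Thus there is a measure $\xi'$, invariant under permutations of the coordinates in $E$, with $\sum_x|\xi(x)-\xi'(x)|\le2^{-a}$.

*Step 4: use the symmetry.* If $\mathrm{set}(x)\in\mathcal R_i^\pi$, let $\omega_h(x)$ be the probability that $h_i=h$ given $x$ and $\pi$. Otherwise let $\omega_h(x)=0$. The agent sees only $\mathrm{set}(x)$, so $\sum_x\xi'(x)\omega_h(x)$ is the same for all $h\in E$. Hence the function
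$$\chi=\sum_{h\in B_i}\omega_h-\gamma\sum_{h\in E}\omega_h$$
satisfies $\sum_x\xi'(x)\chi(x)\le0$. Since $|\chi|\le1$, it follows that $\sum_x\xi(x)\chi(x)\le2^{-a}$. By (7),
$$\Pr[h_i\in B_i,\ i\text{ not loud}\mid\Pi=\pi,\ y\in P]\le\gamma+2^{-a}.$$

Average over transcripts and cells, and sum over agents. Adding the loud agents and the event that no cell contains $y$ gives at most $\gamma g+\mathbb E|\Pi|/a+3g2^{-a}$. This implies (5). ∎

### B. Proof of Theorem 1

**Parameters.** Set
$$J=\lceil\log(160/\alpha)\rceil,\qquad Q=2^J,\qquad g=\min\{n,Q^J\}.$$
Since $J\le9\log(2/\alpha)$, we have $\log g\le81\Lambda$. Take $R=O_r(\Lambda)$ from Lemma 2, and let $a=\lfloor\ell/(70R)\rfloor$. If $C$ is large enough, then $2^a\ge2g$ and $a\ge\ell/(140R)$. It therefore suffices to prove that an algorithm that never writes more than $b$ bits has
$$b\ge a\alpha n/192.\tag{8}$$

**Objective.** Take $\Gamma$ from Lemma 1. Since $N\le2^\ell$, we can map $\{0,1\}^\ell$ onto $X$ and fix one string for each point. Form $m=\lfloor n/g\rfloor$ teams of $g$ agents, so that $mg\ge n/2$.

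Let $f$ be the sum, over teams, of the function $\varphi$ of Lemma 2 applied to that team's actions. Then $f$ is submodular up to order $r$. Each leftover agent receives one fixed action, which does not affect $f$.

**Inputs.** Generate the teams' inputs independently as in Section IV-A. In both designs below, $|L|\le2g$, $|L_i|\le n$, and every agent has a *private* label that belongs to no other agent.

A team's $g$ private points are independent and uniform in $X$. At most $D^R$ points lie within distance $R$ of a given point, so two private points are that close with probability at most $1/D$. Since $D\ge g^2$, all pairs are farther apart with probability at least $1/2$. Lemma 2 gives $\mathbb E\,\mathrm{OPT}\ge mg/8$, and hence
$$\mathbb Ef(S)\ge\alpha mg/8.\tag{9}$$

On the other hand, the point selected by agent $i$ is adjacent to $y_{h_i}$. By Lemma 2,
$$\text{a team's value}\ \le\ 1+\text{the number of distinct labels it selects}.\tag{10}$$

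To apply Lemma 3 to a team, fix the algorithm's randomness and all other teams' inputs. What remains is a deterministic protocol whose transcript consists of the bits that this team writes.

**Case 1: $n<Q^J$.** There is one team, with $g=n$. Let $K=\lfloor\alpha n/33\rfloor$. The assumption $34/\sqrt n\le\alpha\le1$ gives $K\ge\alpha n/34\ge\sqrt n\ge34$. Let $L_i$ consist of $K$ labels common to all agents and one private label.

Suppose $b\le aK/4$. Then $|F|\le K/2$ always. Let $B_i$ contain just the private label of $i$ if that label is outside $F$, and be empty otherwise. Lemma 3 applies with $\gamma=2/K$.

Each selected label $h_i$ is common, lies in $F$, or lies in $B_i$. By (5) and (10),
$$\mathbb Ef(S)\le1+K+\frac K2+\Big(\frac{2n}K+\frac K4+3\Big)\le4K<\frac{\alpha n}8 .$$
This contradicts (9). So $b>aK/4$, which gives (8).

**Case 2: $n\ge Q^J$.** Identify a team with the leaves of a complete $Q$-ary tree of depth $J$. A node at depth $j$ owns $K_j=(Q/2)^{J-j}$ labels. Let $L_i$ consist of all labels on the path from the root to leaf $i$. Then:

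- each leaf owns one label, which is private;
- the root owns $g/Q$ labels;
- the children of a node together own twice as many labels as the node.

In particular, $|L|<2g$ and $|L_i|\le2g/Q$.

Call a node *exposed* if more than half of its labels lie in $F$. Let $F^+$ consist of $F$, the root's labels, and the labels of all children of exposed nodes. The children of an exposed node own at most four times as many labels as that node has in $F$. Therefore
$$|F^+|\le g/Q+5|F|.$$

Put $B_i=L_i\setminus F^+$. If every node on the path to $i$ is exposed, then $B_i$ is empty. Otherwise, let $j$ be the depth of the first node on the path that is not exposed. The labels on the path at depths up to $j$ lie in $F^+$, so
$$|B_i|\le\sum_{j'>j}K_{j'}\le\frac{4K_j}Q,\qquad|L_i\setminus F|\ge\frac{K_j}2 .$$
Thus Lemma 3 applies with $\gamma=8/Q$.

If the team writes $\bar b$ bits in expectation, then (5) and (10) bound its expected value by
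$$1+\frac gQ+5\Big(\frac{\bar b}a+1\Big)+\Big(\frac{8g}Q+\frac{\bar b}a+3\Big)\le\frac{10g}Q+\frac{6\bar b}a .$$
Summing over teams and using (9) gives
$$\frac{\alpha mg}8\le\frac{10mg}Q+\frac{6b}a .$$
Since $10/Q\le\alpha/16$ and $mg\ge n/2$, inequality (8) follows. ∎

**Remark 2 (Consequence for RAG).** RAG broadcasts $n$ actions and at most $n^2$ marginal gains. For large $n$ and $\ell$, Theorem 1 shows that the $n\ell$ bits spent on actions are optimal up to a constant factor. Accepting any smaller fixed coefficient in place of $1/2$ saves only another constant factor. We have not optimized the constants, so this is an asymptotic statement.

**Remark 3 (Sparse Networks).** In Case 2, every $\mathrm{coin}_i$ remains zero if links between teams are deleted. For fixed $\alpha$ and large $n$, the bound $\Omega(n\ell)$ thus holds with neighborhoods and action sets whose sizes depend only on $\alpha$.

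## V. Matching Guarantees: Communication vs. Near-Optimality

Two simple algorithms show that Theorem 1 has the right dependence on $\alpha$ up to the factor $\Lambda$, and the right range of $\alpha$ up to a constant. The first applies the analysis of [1] to a sample of the agents.

**Proposition 1 (Sampled Greedy).** *Let $f$ be submodular up to order 2, and let $0<\alpha\le1/2$. With shared randomness, coefficient $\alpha$ is achievable on every network by broadcasting $\lceil2\alpha n\rceil\ell$ bits.*

*Proof.* Draw a uniform set $I$ of $t=\lceil2\alpha n\rceil$ agents. In index order, each $i\in I$ selects and broadcasts an action of largest marginal gain $\delta_i$, given the actions of its earlier in-neighbors in $I$. The other agents select arbitrarily.

Let $O=\{o_1,\dots,o_n\}$ be optimal. Submodularity and the greedy rule give $f(O_I)\le f(S_I)+\sum_{i\in I}\delta_i$. By (1), $\delta_i$ exceeds the marginal gain of $s_i$ given all earlier actions in $I$ by at most $\mathrm{coin}_i$. Summing,
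$$2f(S)\ge f(O_I)-\sum_{i\in I}\mathrm{coin}_i .$$
Also, $f(O_I)\ge\sum_{i\in I}f(o_i\mid o_1,\dots,o_{i-1})$. Taking expectations gives (2) with coefficient $t/(2n)\ge\alpha$. Since $f\ge0$, it also holds with $\alpha$. ∎

The second algorithm spreads each agent's choice over diverse actions, in the spirit of the simultaneous protocols of [11].

**Proposition 2 (No Communication).** *For every normalized, monotone submodular $f$, agents using only private randomness can achieve $\mathbb Ef(S)\ge\mathrm{OPT}/(2\sqrt n+3)$.*

*Proof.* Let $k=\lceil\sqrt n\rceil$. Agent $i$ builds a list $G_i$ of $k$ of its own actions, with repetitions allowed. Each entry has the largest marginal gain given the earlier entries, so $f(o_i\mid G_i)\le f(G_i)/k$. The agent selects a uniform entry of its list.

Put $v=\mathbb Ef(S)$. By independence and submodularity,
$$v=\sum_i\mathbb Ef(s_i\mid s_1,\dots,s_{i-1})\ge\frac1k\sum_i\mathbb Ef(G_i\mid S).$$
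Hence $f(\bigcup_iG_i)\le(1+k)v$ and $\sum_if(G_i)\le(n+k)v$. Finally,
$$\mathrm{OPT}\le f\Big(\bigcup_iG_i\Big)+\frac1k\sum_if(G_i)\le\Big(2+k+\frac nk\Big)v\le(2\sqrt n+3)v.\qquad∎$$

## VI. Image Covering on a Shared Map

Call $f$ a *covering function on a shared map* if there is a finite set of weighted targets, every action in $\mathcal U$ covers a known subset of them, and $f(A)$ is the total weight covered by $A$. Such functions are submodular up to every order. The element-sampling method of [12], [13] shows that Theorem 1 does not extend to them.

**Proposition 3 (Short Messages for Covering).** *Let $f$ be a covering function on a shared map whose nonzero single-action values lie in $[1,W]$, with $W\ge4$. Suppose every $|V_i|\le n$, and let $0<\varepsilon<1/6$. On the complete network, with shared randomness, coefficient $1/2-3\varepsilon$ is achievable with*
$$O\big(\varepsilon^{-3}n\log^3(n/\varepsilon)+n\log\log W\big)$$
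*bits.*

*Proof.* Each agent announces its best single-action value, rounded up to a power of two if nonzero. This costs $O(n\log\log W)$ bits. If all values are zero, any selection is optimal. Otherwise the largest announcement $w$ satisfies $w/2\le\mathrm{OPT}\le nw$.

Let $\kappa$ be a sufficiently large constant times $\varepsilon^{-3}n\log n$. For $j=0,\dots,\lceil\log2n\rceil$, run the following phase at rate $\theta_j=2^j\kappa/(nw)$.

- Using shared randomness, place on each target a Poisson number of tokens, with mean $\theta_j$ times its weight. Give each token a random tag of $O(\log(n/\varepsilon))$ bits.
- In index order, each agent tentatively selects the action covering the most tokens with unannounced tags, and announces those tags.
- Abort the phase once more than $4\kappa$ tags have been announced.

The agents keep their selections from the last phase that did not abort, or select arbitrarily if there is none. Each phase costs $O(\kappa\log(n/\varepsilon))$ bits, which gives the stated total.

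In each phase, the number of tokens covered by available actions is Poisson with mean at most $4\kappa n^2$. So, with probability at least $1-\varepsilon$, their tags are distinct within every phase.

Let $\hat f_j(S)$ count the tokens that $S$ covers in phase $j$. By the Poisson Chernoff bound,
$$|\hat f_j(S)-\theta_jf(S)|\le\varepsilon\max\{\kappa,\theta_j\mathrm{OPT}\}\tag{11}$$
fails with probability at most $2e^{-\varepsilon^2\kappa/3}$. There are at most $n^n$ selections $S$. Thus (11) holds for all $S$ and $j$ with probability at least $1-\varepsilon$.

Assume both events. The first phase with $\theta_j\mathrm{OPT}\ge\kappa$ exists and has $\theta_j\mathrm{OPT}\le2\kappa$, so by (11) it does not abort. The retained phase therefore also has $\theta_j\mathrm{OPT}\ge\kappa$. Sequential greedy attains half of the maximum of $\hat f_j$ [3], and (11) gives $f(S)\ge(1/2-3\varepsilon/2)\mathrm{OPT}$. Multiplying by $1-2\varepsilon$ completes the proof. ∎

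**Remark 4 (The Map Must Be Shared).** Fix $\alpha$, and take $r=g^2$ in Case 2 of Theorem 1. The set $V$ of a team's available actions has at most $g^2$ elements. So the weights $w_B=-\big(\prod_{s\in B}\nabla_s\big)\varphi(V\setminus B)$ are nonnegative for all nonempty $B\subseteq V$. Möbius inversion gives
$$\varphi(A)=\sum_{B:\,B\cap A\ne\emptyset}w_B\qquad(A\subseteq V).$$
Each hard instance is then exactly a weighted covering problem, and $\Omega_\alpha(n\ell)$ bits are still needed. The agents lack a list of targets that is valid before their action sets are known, and that list is what Proposition 3 samples from.

## VII. Conclusion

**Summary.** For 2nd-order submodular objectives and large $n$ and $\ell$, every fixed coefficient in $(0,1/2]$ costs $\Theta(n\ell)$ bits in the worst case. RAG's broadcast of one action per agent is therefore optimal up to a constant factor. Assuming any fixed higher order of submodularity does not change this. On a complete network, covering on a shared map does.

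**Future Work.** Our bounds differ by the factor $\Lambda$, which grows as $\alpha$ tends to zero, and we do not know which side is tight. The best constant in $\Theta(n\ell)$ at $\alpha=1/2$ is also open. Finally, we do not know whether the bit count of Proposition 3 can be achieved, with guarantee (2), on arbitrary directed networks.
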